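# The Eigenvalue Test of Uniformity on the Compact Classical Groups: Sharp Guarantees in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sepehri introduced a test $T_z^{(N)}$ for the eigenvalue distribution of Haar measure on $SO(2n+1)$, and established its null limit, consistency and local power for fixed rank $n$. This paper proves all three uniformly in the rank, with rates. The order of the error in the null approximation is determined, and it has a phase transition in the tuning parameter. With $N$ observations, the worst error over all ranks is of order $N^{-1}$ for $z<1/3$, $N^{-1}\sqrt{\log N}$ for $z=1/3$, and $N^{-(1-z)/(2z)}/\sqrt{\log N}$ for $z>1/3$. The local power formula holds up to the square root of this error, which is sharp for $z>1/3$. In every rank, the test detects all alternatives whose first few traces are at bounded Lipschitz distance at least $C/\sqrt{\log N}$ from their null law, and this order cannot be lowered. The other classical groups are also treated.

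## 1. Introduction

Fast generators of random rotations are often too complicated to analyze directly. Sepehri (2019) proposed to examine them with goodness-of-fit tests. From the characters of $SO(2n+1)$ he built a statistic $T_z^{(N)}$ for the eigenvalue distribution of $N$ sampled matrices. He proved that it has a weighted chi-square limit under Haar measure, that the test is consistent against every fixed alternative, and that a non-central limit gives its local power (Proposition 3.3, Remark 3.6 and Proposition 6.1 there).

These statements keep $n$ fixed while $N\to\infty$, but the test is meant for large matrices and moderate samples. The experiments of that paper use 200 points of a group of dimension 1275. Recent work also shows that a few observables of a random rotation can mix long before the whole matrix does, and that the whole matrix mixes slowly (Pillai, Smith and Vaikuntanathan, 2026; Sepehri, 2026). One therefore needs to know whether the test is calibrated when $n$ is large, and what passing it certifies.

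The test belongs to the spectral family of Giné (1975), and its unitary version is due to Coram and Diaconis (2003). For related tests on a fixed manifold see Jupp (2008) and Edelmann and Richards (2026). Theory in growing dimension has mostly concerned spheres (Cutting, Paindaveine and Verdebout, 2017; Jiang and Pham, 2025). For fixed $n$, the theorem of Bentkus and Götze (1997) sharpens Sepehri's null limit to an error $O(1/N)$. The constant is a fourth moment, and it is shown below to be at least $ce^{cn^2}$ when $z>1/3$. Huang and Orbanz (2024) constructed heavy-tailed V-statistics that converge slowly; here slow convergence occurs for a test already in use. I know of no earlier rank-uniform analysis of this test.

This paper gives such an analysis. Known tools are recalled in section 2. The main new ingredient is a sharp tail estimate for the kernel of the test, proved in section 3. The null distribution and consistency are treated in section 4, local alternatives in section 5, and the other groups in section 6.

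### 1.1. The statistic

Let $\mu$ be Haar measure on $G=SO(2n+1)$. The symbols $\mathbb E$ and $\mathbb P$ refer to $\mu$ unless another measure is indicated. The non-trivial irreducible characters $\chi_\lambda$ are indexed by the non-zero partitions with at most $n$ parts. Fix $z\in(0,1)$ and put
$$
\Phi(g)=\big(z^{|\lambda|/2}\chi_\lambda(g)\big)_{\lambda\ne0}\in\ell^2,\qquad
T_z^{(N)}=\Big\|N^{-1/2}\sum_{i=1}^N\Phi(g_i)\Big\|^2,
$$
where $g_1,\dots,g_N$ are independent and identically distributed. Constants $c,C>0$ depend only on $z$ unless stated otherwise, and $\asymp$ means two-sided comparison with such constants.

Under $\mu$, the vector $\Phi$ has mean zero and covariance $\Sigma=\operatorname{diag}(z^{|\lambda|})$. For every $n$,
$$
z\le\operatorname{tr}\Sigma\le\prod_{k\ge1}(1-z^k)^{-1},\qquad\text{the $j$-th largest eigenvalue of $\Sigma$ is at least } z^j. \tag{1}
$$
Let $\Gamma=(z^{|\lambda|/2}Z_\lambda)$ with independent standard normal $Z_\lambda$. Sepehri's null limit is $T_z=\|\Gamma\|^2$. With $d_K$ the Kolmogorov distance, define under the null hypothesis
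$$
\Delta_{n,N}=d_K(T_z^{(N)},T_z),\qquad D(g)=\|\Phi(g)\|^2,\qquad M=M_{n,N}=\mathbb E\min(D,D^2/N).
$$

### 1.2. Summary of the results

For $N\ge2$ put
$$
r_N=\begin{cases}N^{-1},&z<1/3,\\ N^{-1}(\log N)^{1/2},&z=1/3,\\ N^{-(1-z)/(2z)}(\log N)^{-1/2},&z>1/3.\end{cases}
$$

1. *Null distribution* (Proposition 4.1). For all $n$ and $N$ one has $\Delta_{n,N}\asymp M_{n,N}$. Moreover $\sup_n\Delta_{n,N}\asymp r_N$, and the worst order is reached once $n\ge C\sqrt{\log N}$.
2. *Consistency* (Propositions 4.3 and 5.4). The test is consistent uniformly over all ranks and all alternatives separated from $\mu$ by the law of finitely many traces. The separation needed has exact order $(\log N)^{-1/2}$.
3. *Local power* (Proposition 5.2). The non-central approximation has error $O(\sqrt{r_N})$, uniformly over all ranks and all directions in a ball of $L^2(\mu)$. This order is exact for $z>1/3$.

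## 2. Some Known Tools

Write $\tau_k=\operatorname{tr}g^k$. Let $\eta_k$ be $1$ for even $k$ and $0$ for odd $k$, and set
$$
x_k=(\tau_k-\eta_k)/\sqrt k,\qquad X=x_1=\operatorname{tr}g .
$$
Give $x_k$ weight $k$, and let $\Lambda_m$ be the space of polynomials in $x_1,x_2,\dots$ of weight at most $m$.

### 2.1. Characters

**(K1)** There are polynomials $o_\lambda$, indexed by all partitions and independent of $n$, such that $\{o_\lambda:|\lambda|\le m\}$ is a basis of $\Lambda_m$, and $o_\lambda=\chi_\lambda$ on $G$ if $\lambda$ has at most $n$ parts (Koike and Terada, 1987). A member of $\Lambda_m$ has degree at most $m$ in the matrix entries. Its character expansion on $G$ therefore involves only $|\lambda|\le m$.

**(K2)** The irreducible characters $[\lambda]$ of $O(d)$ are indexed by partitions whose first two columns have total length at most $d$. The product $X\cdot[\lambda]$ is the sum of the admissible $[\kappa]$ obtained by adding or removing one box. For $d=2n+1$ each of them restricts irreducibly to $G$. The character $\chi_\lambda$ arises exactly twice, from $[\lambda]$ and from a partition of larger size (Weyl, 1946; Wenzl, 1988).

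**(K3)** Let $|\lambda|=l$, and let $f^\lambda$ count the standard tableaux of shape $\lambda$. The number of unrestricted walks from the empty partition to $\lambda$ in $l+2j$ such steps is $\binom{l+2j}{l}(2j-1)!!\,f^\lambda$. Also $\sum_{|\lambda|=l}(f^\lambda)^2=l!$ (Stanley, 1988).

### 2.2. Traces

**(K4)** If $n\ge m$, a polynomial in $\Lambda_m$ has the same mean under $\mu$ as it has when the $x_k$ are independent standard normal variables (Diaconis and Shahshahani, 1994; Hughes and Rudnick, 2003).

**(K5)** For a finitely supported complex sequence $(t_k)$, let $b_j$ be the Fourier coefficients of $b(\theta)=\exp(-2i\sum_kt_kk^{-1/2}\sin k\theta)$. Then $\mathcal H_n=(b_{i+j+1})_{i,j\ge n}$ is of trace class, and
$$
\mathbb E\exp\Big(\sum_kt_kx_k\Big)=\exp\Big(\tfrac12\sum_kt_k^2\Big)\det(I-\mathcal H_n).
$$
This is the formula of Basor and Ehrhardt (2009); see Lemma 1.1 and Proposition 1.2 of Courteaut and Johansson (2021). The latter authors use it for normal approximation and tail bounds, and Courteaut, Johansson and Lambert (2022) give finer approximations for a single trace.

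### 2.3. Normal approximation of balls

Let $Y_1,\dots,Y_N$ be independent copies of a centered vector $Y$ in $\ell^2$. Let its covariance have eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$ and trace $\sigma^2$. Put $S_N=N^{-1/2}\sum Y_i$, and let $Z$ be centered Gaussian with the same covariance. In the next two statements $C$ is absolute.

**(K6)** Suppose that $\mathbb P(\|Z/\sigma-e_j\|\le1/300)\ge p>0$ for each of 13 orthonormal vectors $e_j$. Then
$$
d_K(\|S_N\|^2,\|Z\|^2)\le C\big(p^{-6}+(\sigma/\sigma_8)^8\big)\,\mathbb E\min\Big(\frac{\|Y\|^2}{\sigma^2},\frac{\|Y\|^4}{\sigma^4N}\Big).
$$
This is the centered case of Theorem 1.3 of Bentkus and Götze (1997), restated in Götze and Zaitsev (2014, Theorem 2.1).

**(K7)** For every $v\in\ell^2$ (Zalesskii, Sazonov and Ulyanov, 1988),
$$
d_K(\|S_N+v\|^2,\|Z+v\|^2)\le C\,\frac{(\sigma^3+\|v\|^3)\,\mathbb E\|Y\|^3}{\sigma_1\cdots\sigma_6\sqrt N}.
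$$

## 3. The Kernel in High Dimensions

The function $D$ is the diagonal of the kernel of the test. It is bounded on each group. This section shows that it develops a power tail as the rank grows. Put
$$
a_k=\frac{z^k}{1+z^k},\qquad R=\sum_{k\ge2}a_kx_k^2,\qquad\gamma=\frac1{2a_1}=\frac{1+z}{2z}.
$$

### 3.1. Pointwise bounds

**Lemma 3.1.** *For all $n$ and all $g\in G$,*
$$
\tfrac12e^{a_1X^2}\le1+D\le Ce^{a_1X^2+R}.
$$

*Proof.* Let $H_j$ be the orthonormal Hermite polynomials. By (K1) and (K4), the $o_\lambda$ are orthonormal for independent standard normal $x_k$. Hence $\{o_\lambda:|\lambda|=m\}$ and $\{\prod_kH_{j_k}(x_k):\sum_k kj_k=m\}$ are both orthonormal bases of $\Lambda_m\ominus\Lambda_{m-1}$. This gives the polynomial identity
$$
\sum_{|\lambda|=m}o_\lambda^2=\sum_{\sum kj_k=m}\ \prod_kH_{j_k}(x_k)^2. \tag{2}
$$
Add to $1+D$ the non-negative terms $z^{|\lambda|}o_\lambda^2$ for partitions with more than $n$ parts. By (2) and Mehler's formula,
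$$
1+D\le\prod_{k\ge1}\sum_{j\ge0}z^{kj}H_j(x_k)^2=\prod_{k\ge1}(1-z^{2k})^{-1/2}e^{a_kx_k^2}.
$$

For the lower bound, expand $e^{tX}=\sum_\lambda c_\lambda[\lambda]$ on $O(2n+1)$. By (K2), the coefficient of $[\lambda]$ in a power of $X$ counts some of the walks in (K3). Summing the exponential series gives
$$
|c_\lambda|\le e^{t^2/2}\,\frac{|t|^{|\lambda|}f^\lambda}{|\lambda|!},\qquad\sum_\lambda z^{-|\lambda|}c_\lambda^2\le e^{t^2+t^2/z}=e^{t^2/a_1}.
$$
On $G$, (K2) also gives $\sum z^{|\lambda|}[\lambda]^2\le2(1+D)$. By Cauchy–Schwarz, $e^{2tX}\le2e^{t^2/a_1}(1+D)$. Take $t=a_1X$. ∎

### 3.2. Tails of the traces

The estimates below have the exact Gaussian exponent, and the upper bounds hold on the whole range of the trace.

**Lemma 3.2.** *There is an absolute constant $C$ such that, for all $n$ and all finitely supported real $(t_k)$,*
$$
\mathbb E\exp\Big(\sum_kt_kx_k\Big)\le C\exp\Big(\tfrac12\sum_kt_k^2+C\sum_{k\ge2}\sqrt k\,|t_k|\Big).
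$$

*Proof.* The symbol $b$ in (K5) has modulus one and real Fourier coefficients. Thus $\mathcal H_n$ is a self-adjoint contraction, and $\det(I-\mathcal H_n)\le\exp(-\operatorname{tr}\mathcal H_n)$. It remains to bound $\operatorname{tr}\mathcal H_n=\sum_{j\ge n}b_{2j+1}$.

Let $J_k(y)$ be the Fourier coefficients of $e^{iy\sin\theta}$. The first step is to show that
$$
\sup_{l\in\mathbb Z,\ y\in\mathbb R}\Big|\sum_{j\ge0}J_{l+2j}(y)\Big|<\infty. \tag{3}
$$
Since $J_k(-y)=(-1)^kJ_k(y)$, it suffices to bound $\sum_{k\ge l}J_k(y)$. Termwise integration of Dirichlet kernels gives
$$
2\sum_{k\ge l}J_k(y)-1=\frac1\pi\int_0^\pi\frac{\sin\psi(\theta)}{\sin(\theta/2)}\,d\theta,\qquad\psi(\theta)=y\sin\theta-(l-\tfrac12)\theta.
$$
Up to a bounded term, the right side is $\frac2\pi\int_0^1\theta^{-1}\sin\psi(\theta)\,d\theta$. Put $\theta_0=\min(1,|y|^{-1/3})$. On $[0,\theta_0]$, replacing $y\sin\theta$ by $y\theta$ changes the integral by at most $|y|\theta_0^3/18$ and leaves a bounded Dirichlet integral. If $|y|>1$, then $|\psi'''|\ge|y|/2$ on $[\theta_0,1]$. Van der Corput's lemma (E. M. Stein, 1993, Chapter VIII, §1.2) bounds that part by $C|y|^{-1/3}/\theta_0=C$. This proves (3).

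Now write $b=e^{-2it_1\sin\theta}\,\tilde b$. By convolution, (3) and Cauchy–Schwarz,
$$
|\operatorname{tr}\mathcal H_n|\le C\sum_k|\tilde b_k|\le C(1+\|\tilde b'\|_2)\le C\Big(1+\sum_{k\ge2}\sqrt k\,|t_k|\Big).\qquad∎
$$

Since $\gamma a_2<1/2$, one can fix $\epsilon>0$ with $(\gamma+2\epsilon)a_2<1/2$. Put $W=e^{(\gamma+\epsilon)R}$. A Chernoff bound would miss the factor $1/t$ in the next lemma. It is recovered by an integration by parts of the kind used in Stein's method, an infinitesimal form of the change of variables in Johansson (1997).

**Lemma 3.3.** *For all $n$ one has $\mathbb EW\le C$, and $\mathbb E[W;|X|>t]\le Ct^{-1}e^{-t^2/2}$ for $t\ge1$.*

*Proof.* Put $\beta_k=(\gamma+2\epsilon)a_k$ for $k\ge2$. Write $e^{\beta_kx_k^2}=\mathbb E_\xi\exp(\sqrt{2\beta_k}\,\xi_kx_k)$ with independent standard normal $\xi_k$. Lemma 3.2 and monotone convergence give, for real $t$,
$$
\mathbb Ee^{tX+(\gamma+2\epsilon)R}\le Ce^{t^2/2}\prod_{k\ge2}\mathbb E\exp\big(\beta_k\xi_k^2+C\sqrt{2k\beta_k}\,|\xi_k|\big)\le Ce^{t^2/2}.
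$$
The product converges because $\beta_k\le\beta_2<1/2$ and $\sum\sqrt{k\beta_k}<\infty$. In particular $\mathbb EW\le C$. Apply this bound at $t\pm1$, and use $1+|X-t|+\sqrt R\le C(e^{X-t}+e^{t-X})e^{\epsilon R}$. The result is
$$
\mathbb E\big[e^{tX}W(1+|X-t|+\sqrt R)\big]\le Ce^{t^2/2}. \tag{4}
$$

Let $1,e^{\pm i\theta_1},\dots,e^{\pm i\theta_n}$ be the eigenvalues of $g$, and put $y_j=\cos\theta_j$. Weyl's density is
$$
\rho(y)\propto\prod_{i<j}(y_i-y_j)^2\prod_j(1-y_j)^p(1+y_j)^q,\qquad(p,q)=(\tfrac12,-\tfrac12).
$$
Direct differentiation gives
$$
\sum_j\partial_{y_j}\big((1-y_j^2)\rho\big)=-\Big[(2n+p+q)\sum_jy_j+n(p-q)\Big]\rho, \tag{5}
$$
which equals $-nX\rho$. Define
$$
\mathcal V=\frac1n\sum_j(1-y_j^2)\,\partial_{y_j}=-\frac1n\sum_j\sin\theta_j\,\partial_{\theta_j}.
$$
The boundary terms vanish, so $\mathbb E\,\mathcal VF=\mathbb E[XF]$ for Lipschitz $F$. Also $\mathcal VX=1-x_2/(\sqrt2\,n)$ and $|\mathcal Vx_k|\le2\sqrt k$. Hence
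$$
|\mathcal VX-1|\le C\sqrt R/n,\qquad|\mathcal VR|\le C\sqrt R. \tag{6}
$$

Since $|X|\le3n$, assume $1\le t\le3n$. Take $F=(e^{tX}-e^{t^2})_+W$. The integration by parts becomes
$$
te^{t^2}\,\mathbb E[W\,\mathcal VX;X>t]=\mathbb E\big[F\,(X-t\mathcal VX-(\gamma+\epsilon)\mathcal VR)\big].
$$
The right side is at most $Ce^{t^2/2}$ by (4) and (6). The same two bounds give
$$
te^{t^2}\,\mathbb E[W|1-\mathcal VX|;X>t]\le C\,\mathbb E[e^{tX}W\sqrt R]\le Ce^{t^2/2}.
$$
Adding proves the claim for $X>t$. For $X<-t$, replace $(X,\mathcal V)$ by $(-X,-\mathcal V)$. ∎

**Lemma 3.4.** *There is an absolute $c>0$ such that $\mathbb P(X>t)\ge ct^{-1}e^{-t^2/2}$ for $1\le t\le cn$.*

*Proof.* By taking $c$ small, one may assume $n$ large. In (K5) take $t_1=\zeta\in\mathbb C$ and all other $t_k=0$. Then $b=\exp(-\zeta(w-w^{-1}))$ with $w=e^{i\theta}$. Cauchy's estimate on $|w|=2$ gives $|b_k|\le2^{-k}e^{5|\zeta|/2}$. For $|\zeta|\le n/4$, summing the entries bounds the trace norm of $\mathcal H_n$ by $C2^{-n}$. Therefore
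$$
\mathbb Ee^{\zeta X}=e^{\zeta^2/2}(1+e_n(\zeta)),\qquad|e_n(\zeta)|+|e_n'(\zeta)|\le C2^{-n}\quad\text{for }|\zeta|\le n/8.
$$

Let $1\le t\le n/16$, and let $\mu_t$ be the probability measure proportional to $e^{tX}\mu$. Under $\mu_t$, the characteristic function of $X-t$ at $s$ is within $C2^{-n}|s|e^{-s^2/2}$ of $e^{-s^2/2}$ for $|s|\le n/16$. By Esseen's smoothing inequality, $X-t$ is within $C/n$ of a standard normal variable in Kolmogorov distance. Thus $\mu_t(t<X\le t+1/t)\ge c'/t-C/n$, which is at least $c'/(2t)$ for $t\le cn$. Finally,
$$
\mathbb P(X>t)\ge e^{-t^2-1}\,\mathbb Ee^{tX}\,\mu_t(t<X\le t+1/t).\qquad∎
$$

### 3.3. The tail of the kernel

**Proposition 3.5.** *For all $n$ one has $D\le e^{Cn^2}$, and*
$$
\mathbb P(D>u)\le Cu^{-\gamma}(\log u)^{-1/2}\quad\text{for }u\ge2,
$$
$$
\mathbb P(D>u)\ge cu^{-\gamma}(\log u)^{-1/2}\quad\text{for }2\le u\le e^{cn^2}.
$$

*Proof.* The first claim follows from Lemma 3.1 and $|x_k|\le2n+2$. The last follows from Lemmas 3.1 and 3.4 with $a_1t^2=\log(2u+2)$.

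By Lemma 3.3, $\mathbb E[W;a_1X^2>w]\le Ce^{-\gamma w}(1+w_+)^{-1/2}$ for all real $w$. Split according to the integer part of $R$. For $v\ge0$,
$$
\begin{aligned}
\mathbb P(a_1X^2+R>v)&\le\sum_{j\ge0}e^{-(\gamma+\epsilon)j}\,\mathbb E[W;a_1X^2>v-j-1]\\
&\le\frac{Ce^{-\gamma v}}{\sqrt{1+v}}\sum_{j\ge0}e^{-\epsilon j}\sqrt{j+2}.
\end{aligned}
$$
The upper bound in Lemma 3.1 completes the proof. ∎

## 4. The Test in Every Rank

### 4.1. Distribution under the null hypothesis

**Proposition 4.1.** *For all $n\ge1$ and $N\ge2$, one has $\Delta_{n,N}\asymp M_{n,N}$. Consequently:*

1. *If $z<1/3$, then $\Delta_{n,N}\asymp1/N$.*
2. *If $z=1/3$, then $\Delta_{n,N}\asymp\min(n,\sqrt{\log N})/N$.*
3. *If $z>1/3$, then $\Delta_{n,N}\le Cr_N$. There is $C_0$ such that $\Delta_{n,N}\asymp r_N$ for $n\ge C_0\sqrt{\log N}$, while $ce^{cn^2}\le N\Delta_{n,N}\le Ce^{Cn^2}$ for smaller $n$.*

*In all cases $\sup_n\Delta_{n,N}\asymp r_N$.*

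*Proof. Upper bound.* Apply (K6) to $\Phi$, with $e_j$ the coordinate vector of the one-row partition $(j)$. The Cameron–Martin formula and symmetry give
$$
\mathbb P(\|\Gamma-\sigma e_j\|\le\sigma/300)\ge e^{-\sigma^2/(2z^j)}\,\mathbb P(\|\Gamma\|\le\sigma/300).
$$
The last probability is at least $\mathbb P(\sum z^{|\lambda|}Z_\lambda^2\le z/300^2)$, where the sum runs over all non-zero partitions. This is positive and independent of $n$. With (1), it follows that $\Delta_{n,N}\le CM$.

*Lower bound.* The plan is to compare Laplace transforms at a small fixed $s\in(0,1]$. Put
$$
\omega(v)=e^{-v}-1+v,\qquad\varrho(y)=e^{iy}-1-iy+y^2/2.
$$
On $(0,\infty)$, the function $\omega$ is increasing and convex, and $\omega(v)/v^2$ is decreasing. Also $\omega(v)\asymp\min(v,v^2)$ and $v^2/2-v^3/6\le\omega(v)\le v^2/2$. Set
$$
V=\frac{sD}{2N},\qquad\Omega=N\,\mathbb E\,\omega(V)\ge cs^2M .
$$

Let $\xi=(\xi_\lambda)$ be independent standard normal variables, and define
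$$
Y=\sum\xi_\lambda z^{|\lambda|/2}\chi_\lambda(g),\quad S=\sum z^{|\lambda|}\xi_\lambda^2,\quad A=\mathbb E_ge^{i\sqrt{s/N}\,Y},\quad A_0=e^{-sS/(2N)}.
$$
Given $g$, the variable $Y$ is centered normal with variance $D(g)$. Given $\xi$, it has mean zero and variance $S$. The variable $S$ has the law of $T_z$, and each of its moments is bounded uniformly in $n$. It follows that
$$
\mathbb Ee^{-sT_z^{(N)}/2}=\mathbb E_\xi A^N,\qquad\mathbb Ee^{-sT_z/2}=\mathbb E_\xi A_0^N,
$$
$$
A-A_0=\mathbb E_g\,\varrho\big(\sqrt{s/N}\,Y\big)-\omega\big(sS/(2N)\big). \tag{7}
$$
The two Laplace transforms differ by at most $\Delta_{n,N}$. Taylor's formula for $w^N$ on the unit disc therefore gives
$$
\Delta_{n,N}\ge N\,\mathbb E_\xi\big[A_0^{N-1}\operatorname{Re}(A-A_0)\big]-N^2\,\mathbb E_\xi|A-A_0|^2. \tag{8}
$$

*Step 1: an excess in the fourth moment.* Every non-trivial irreducible representation of $G$ is real. Its tensor square splits into the trivial representation, the traceless symmetric square and the exterior square. All three are non-zero, and the last contains the adjoint representation. Hence $\mathbb E\chi_\lambda^4\ge3$ and $\mathbb E\chi_\lambda^2\chi_\kappa^2\ge2$ for non-zero $\lambda,\kappa$.

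Let $D_L$ and $S_L$ be the parts of $D$ and $S$ with $|\lambda|\le L$. For $L\ge2$, keeping only the pairs formed from $(1)$ and $(2)$ gives
$$
\mathbb ED_L^2-\mathbb ES_L^2=\sum_{1\le|\lambda|,|\kappa|\le L}z^{|\lambda|+|\kappa|}\big(\mathbb E\chi_\lambda^2\chi_\kappa^2-1-2\delta_{\lambda\kappa}\big)\ge2z^3. \tag{9}
$$
Fix $L=L(z)$ so that $\mathbb ES^2-\mathbb ES_L^2\le z^3/2$ for all $n$. By (K1) and Lemma 3.2, $\mathbb ED_L^3\le C$. For small $s$ it follows that
$$
\Omega\ge\frac{s^2}{8N}\big(\mathbb ED_L^2-s\,\mathbb ED_L^3\big)\ge\frac{s^2}{8N}\big(\mathbb ES^2+z^3\big).
$$
Thus there is $c_0>0$, independent of $s$, such that
$$
\frac{s^2}{8N}\,\mathbb ES^2\le(1-c_0)\Omega,\qquad\frac{s^2}N\le C\Omega. \tag{10}
$$

*Step 2: the linear term.* Reweight the law of $\xi$ by $A_0^{N-1}$ and normalize. The $\xi_\lambda$ remain independent centered normal variables, with variances at least $1/(1+s)$. So $Y$ is, given $g$, centered normal with variance at least $D/(1+s)$. A centered normal $y$ of variance $2v$ satisfies $\mathbb E\operatorname{Re}\varrho(y)=\omega(v)$. Jensen's inequality gives $\mathbb E_\xi A_0^{N-1}\ge e^{-s\operatorname{tr}\Sigma/2}$. By (7) and (10), the first term of (8) is at least
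$$
e^{-s\operatorname{tr}\Sigma/2}(1+s)^{-2}\,\Omega-\frac{s^2}{8N}\,\mathbb ES^2\ge(c_0-Cs)\Omega.
$$

*Step 3: the quadratic term.* Since $|\varrho(y)|\le\min(y^2,|y|^3)$, for fixed $g$ one has
$$
\big\|\varrho(\sqrt{s/N}\,Y)\big\|_{L^2(\xi)}\le C\min(V,V^{3/2})\le C\sqrt{V\omega(V)}.
$$
Apply the Minkowski and Cauchy–Schwarz inequalities in (7), and then use (10):
$$
N^2\,\mathbb E_\xi|A-A_0|^2\le CN^2\,\mathbb EV\cdot\mathbb E\omega(V)+Cs^4/N^2\le Cs\,\Omega.
$$
Now (8) gives $\Delta_{n,N}\ge(c_0-Cs)\Omega$. Fixing $s=s(z)$ small proves $\Delta_{n,N}\ge cM$.

*The rates.* Jensen's inequality gives $NM\ge\mathbb E\omega(D)\ge\omega(z)$. Also $NM\le\mathbb ED^2$, and
$$
M=\frac2N\int_0^Nu\,\mathbb P(D>u)\,du+\int_N^\infty\mathbb P(D>u)\,du. \tag{11}
$$
Insert Proposition 3.5, and put $U=\min(N,e^{cn^2})$.

If $z<1/3$, then $\gamma>2$ and $\mathbb ED^2\le C$.

If $z=1/3$, then $\gamma=2$. Since $2\sqrt{\log u}$ is a primitive of $u^{-1}(\log u)^{-1/2}$, one gets $NM\le C\sqrt{\log N}$, $\mathbb ED^2\le Cn$ and $NM\ge c\sqrt{\log U}$.

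If $z>1/3$, then $1<\gamma<2$, and (11) gives $M\le CN^{1-\gamma}(\log N)^{-1/2}=Cr_N$. When $U\ge2$,
$$
NM\ge U^2\,\mathbb P(D>U)\ge cU^{2-\gamma}(\log U)^{-1/2}.
$$
Together with $\omega(z)\le NM\le e^{Cn^2}$, this proves the third claim. ∎

**Remark 4.2.** The test calibrated by $T_z$ has size $\alpha+O(r_N)$, however fast $n$ grows. At the value $z=1/2$ used by Sepehri (2019), the worst error over ranks and levels has order $(N\log N)^{-1/2}$. Separating the diagonal terms of the statistic gives
$$
\operatorname{Var}T_z^{(N)}=\operatorname{Var}T_z+(\mathbb ED^2-\mathbb ET_z^2)/N .
$$
So for fixed $N$ the null variance is bounded in the rank if and only if $z<1/3$. The distributional approximation remains valid beyond that threshold.

### 4.2. Consistency against arbitrary alternatives

For a probability measure $\nu$ on $G$ and $m\ge1$, define
$$
\delta_m(\nu)=\sup\Big\{\int F(x_1,\dots,x_m)\,d(\nu-\mu):\ |F|\le1,\ F\text{ is 1-Lipschitz}\Big\}.
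$$

**Proposition 4.3.** *There is $C_1=C_1(z,m)$ such that, for all $n\ge1$, $N\ge2$ and all $\nu$ with $\delta_m(\nu)\ge C_1/\sqrt{\log N}$,*
$$
\mathbb P_\nu\big(T_z^{(N)}\le\sqrt N\big)\le\exp\big(-N\delta_m(\nu)^2/8\big).
$$

*Proof.* Constants here may depend on $m$. Let $\hat\nu$ be the empirical measure. If $P\in\Lambda_l$, then (K1) and Cauchy–Schwarz give
$$
\Big|\int P\,d(\hat\nu-\mu)\Big|\le z^{-l/2}\,\|P\|_{L^2(\mu)}\,\big(T_z^{(N)}/N\big)^{1/2}. \tag{12}
$$

Fix a probability density $\phi$ on $\mathbb R^m$ with finite first moment and Fourier transform supported in $[-1,1]^m$. For $F$ as in the definition of $\delta_m$, let $F_K$ be its convolution with $K^m\phi(K\cdot)$. Then $\|F-F_K\|_\infty\le C/K$. By Bernstein's inequality, every partial derivative of $F_K$ of order $j$ is bounded by $K^j$.

The Taylor series $F_K=\sum_jP_j$ thus has $P_j\in\Lambda_{mj}$ and $|P_j|\le(K|x|_1)^j/j!$, where $|x|_1=\sum_{k\le m}|x_k|$. By $u^j/j!\le2^{-j}e^{2u}$ and Lemma 3.2,
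$$
\sum_jz^{-mj/2}\|P_j\|_{L^2(\mu)}\le2\big\|\exp(2z^{-m/2}K|x|_1)\big\|_{L^2(\mu)}\le Ce^{CK^2}.
$$
Summing (12) gives the deterministic inequality
$$
\delta_m(\hat\nu)\le C/K+Ce^{CK^2}\big(T_z^{(N)}/N\big)^{1/2}.
$$
Take $K=c\sqrt{\log N}$ with $c$ small. Then $T_z^{(N)}\le\sqrt N$ implies $\delta_m(\hat\nu)\le C_2/\sqrt{\log N}$.

Put $C_1=4C_2$, and choose $F$ with $\int F\,d(\nu-\mu)\ge\frac34\delta_m(\nu)$. The event $T_z^{(N)}\le\sqrt N$ forces $\int F\,d(\nu-\hat\nu)\ge\frac12\delta_m(\nu)$. Hoeffding's inequality finishes the proof. ∎

**Remark 4.4.** By Markov's inequality, the level-$\alpha$ critical value is at most $\operatorname{tr}\Sigma/\alpha\le C/\alpha$. So the sample size needed to detect a given separation with a given power does not depend on the rank. No density is assumed for $\nu$. The first $n$ traces determine the eigenvalues, so $m=n$ recovers Sepehri's consistency result.

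## 5. Uniform Properties Under Local Alternatives

### 5.1. Power under local alternatives

For a probability measure $\nu$ on $G$, put $\tilde\Phi=\Phi\,1\{D\le N\}$ and $v_\nu=\sqrt N\,\mathbb E_\nu\tilde\Phi$. Let $\Sigma_\nu$ be the covariance of $\tilde\Phi$ under $\nu$, and let $\|\cdot\|_1$ be the trace norm. Constants $c_B,C_B$ may depend on $z$ and $B$. The next lemma combines (K7) with a Gaussian comparison of the kind studied by Götze, Naumov, Spokoiny and Ulyanov (2019).

**Lemma 5.1.** *If the sample is drawn from $\nu$ and $\|v\|\le B$, then*
$$
d_K\big(T_z^{(N)},\|\Gamma+v\|^2\big)\le C_B\Big(N\nu(D>N)+\frac{\mathbb E_\nu\|\tilde\Phi\|^3}{\sqrt N}+\|v_\nu-v\|+\|\Sigma_\nu-\Sigma\|_1\Big).
$$

*Proof.* One may assume that the bracket is at most $z^6/2$. Let $(v_u,\Sigma_u)$, $0\le u\le1$, be the segment from $(v,\Sigma)$ to $(v_\nu,\Sigma_\nu)$. By (1), each $\Sigma_u$ has bounded trace and sixth eigenvalue at least $z^6/2$.

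Replacing $\Phi$ by $\tilde\Phi$ costs at most $N\nu(D>N)$. By (K7), replacing the normalized sum by a Gaussian vector with parameters $(v_\nu,\Sigma_\nu)$ costs at most $C_B$ times the second term.

The squared norm of a Gaussian vector with parameters $(v_u,\Sigma_u)$ has characteristic function
$$
\varphi_u(t)=\det(I-2it\Sigma_u)^{-1/2}\exp\big(it\langle(I-2it\Sigma_u)^{-1}v_u,v_u\rangle\big). \tag{13}
$$
The exponent has non-positive real part, and $\|(I-2it\Sigma_u)^{-1}\|\le1$. Hence $|\varphi_u(t)|\le C(1+|t|)^{-3}$ and
$$
|\partial_u\varphi_u(t)|\le C_B(|t|+t^2)\,|\varphi_u(t)|\,\big(\|v_\nu-v\|+\|\Sigma_\nu-\Sigma\|_1\big).
$$
The Kolmogorov distance between the two ends of the segment is at most $\int|\varphi_1-\varphi_0|\,dt/|t|$. This gives the last two terms. ∎

**Proposition 5.2.** *Let the sample be drawn from a probability measure $d\nu=(1+h/\sqrt N)\,d\mu$ with $\|h\|_{L^2(\mu)}\le B$. Put $\hat h(\lambda)=\mathbb E[h\chi_\lambda]$. For all $n\ge1$ and $N\ge2$,*
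$$
d_K\Big(T_z^{(N)},\ \sum_{\lambda\ne0}z^{|\lambda|}\big(Z_\lambda+\hat h(\lambda)\big)^2\Big)\le C_B\sqrt{M_{n,N}}\le C_B\sqrt{r_N}.
$$
*If $z>1/3$, $B>0$, $N\ge C_B$ and $n\ge C\sqrt{\log N}$, then the left side is at least $c_B\sqrt{r_N}$ for some such $h$.*

*Proof.* Apply Lemma 5.1 with $v=\mathbb E[h\Phi]$, which has norm at most $B$. Put $E=\{D>N\}$. Then
$$
N\mu(E)\le\mathbb E[D;E]\le M,\qquad\mathbb E[D^2;E^c]\le NM,\qquad c/N\le M\le C.
$$
By Cauchy–Schwarz,
$$
N\nu(E)\le M+B\sqrt M,\qquad N^{-1/2}\,\mathbb E_\nu\|\tilde\Phi\|^3\le\sqrt{M\,\mathbb ED}+B\sqrt M.
$$
Next, $v_\nu-v=-\sqrt N\,\mathbb E[\Phi;E]-\mathbb E[h\Phi;E]$ has norm at most $M+B\sqrt M$. Finally,
$$
\Sigma_\nu-\Sigma=-\mathbb E[\Phi\otimes\Phi;E]+N^{-1/2}\,\mathbb E[h\,\Phi\otimes\Phi;E^c]-N^{-1}v_\nu\otimes v_\nu
$$
has trace norm at most $M+B\sqrt M+C_B/N$. This proves the upper bound.

For the lower bound put $y=4\operatorname{tr}\Sigma$, $E'=\{D>4yN\}$ and $q=\mu(E')$. Proposition 3.5 gives $Nq\asymp r_N$. Choose $h=B(1_{E'}-q)/\sqrt q$. Then
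$$
\nu=(1-\vartheta)\mu+\vartheta\,\mu(\cdot\mid E'),\qquad N\vartheta=B\sqrt{Nq}\asymp B\sqrt{r_N}.
$$
Markov's inequality gives $\mathbb P(T_z^{(N)}\le y)\ge3/4$. Suppose that exactly one observation comes from the second component. Then $T_z^{(N)}\le y$ requires the normalized sum of the others to have norm above $\sqrt y$, which has probability at most $1/4$. Therefore
$$
\mathbb P_\nu(T_z^{(N)}\le y)\le\mathbb P(T_z^{(N)}\le y)-N\vartheta/2+C(N\vartheta)^2. \tag{14}
$$

The Gaussian approximation moves much less. Indeed,
$$
\|v\|\le Bq^{-1/2}\,\mathbb E[\sqrt D;E']\le C_BM/\sqrt{Nq}\le C_B\sqrt{r_N}.
$$
By (13), the characteristic functions of $\|\Gamma+v\|^2$ and $T_z$ differ by at most $C|t|(1+|t|)^{-3}\|v\|^2$. Their Kolmogorov distance is thus at most $C_Br_N$. Since $\Delta_{n,N}\le Cr_N$, (14) leaves an error of at least $c_B\sqrt{r_N}-C_Br_N$. ∎

**Remark 5.3.** Proposition 6.1 of Sepehri (2019) is a consequence. For a family differentiable in quadratic mean, let $h$ be the directional score, truncated at $N^{1/4}$ and recentered. The measure $(1+h/\sqrt N)\mu$ is within Hellinger distance $o(N^{-1/2})$ of the local alternative, so the two sample laws merge in total variation.

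### 5.2. Alternatives that the test misses

The separation in Proposition 4.3 has the best possible order for this test, for every $m$, because $\delta_m\ge\delta_1$.

**Proposition 5.4.** *There are ranks $n_N$ and measures $\nu_N$ on $SO(2n_N+1)$ such that $\delta_1(\nu_N)\ge c/\sqrt{\log N}$, while $d_K(T_z^{(N)},T_z)\to0$ for samples from $\nu_N$. In particular, the power of the level-$\alpha$ test tends to $\alpha$.*

*Proof.* Put $w=(2\log N/(1-z))^{1/2}\ge1$, and define
$$
u=\tfrac12(\cos wX-\mathbb E\cos wX),\qquad d\nu=(1+u)\,d\mu .
$$
Since $\nu\le2\mu$, the first two terms in Lemma 5.1 are $O(\sqrt{r_N})$. Also
$$
\|v_\nu\|\le\sqrt N\,\|\mathbb E[u\Phi]\|+2M,\qquad\|\Sigma_\nu-\Sigma\|_1\le\|\mathbb E[u\,\Phi\otimes\Phi]\|_1+2M+\|v_\nu\|^2/N.
$$

Fix $N$ and let $n\to\infty$. By (K4), the mean of $\cos wX$ times any fixed polynomial in the traces tends to its Gaussian value. For standard normal $\xi$ one has $\mathbb E[H_j(\xi)e^{iw\xi}]=(iw)^je^{-w^2/2}/\sqrt{j!}$. Dominated convergence and the change of basis in Lemma 3.1 give
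$$
\lim_n\|\mathbb E[u\Phi]\|^2=\tfrac14\sum_{j\ge1}z^j\big(\mathbb E[H_j(\xi)\cos w\xi]\big)^2\le e^{-(1-z)w^2}=N^{-2}.
$$

Restricting $\Phi$ to $|\lambda|\le L$ changes $\mathbb E[u\,\Phi\otimes\Phi]$ by at most $C(\sum_{|\lambda|>L}z^{|\lambda|})^{1/2}$ in trace norm. By the Riemann–Lebesgue lemma, each of the finitely many remaining entries tends to zero as first $n\to\infty$ and then $N\to\infty$. Lemma 5.1 with $v=0$ now gives $\lim_N\limsup_nd_K(T_z^{(N)},T_z)=0$.

Finally, the function $F(x)=w^{-1}\cos wx$ shows that
$$
\delta_1(\nu)\ge\frac{\operatorname{Var}(\cos wX)}{2w}\longrightarrow\frac{(1-e^{-w^2})^2}{4w}\qquad(n\to\infty).
$$
Choose $n_N$ large enough. ∎

**Remark 5.5.** Proposition 4.3 has no analogue for Sepehri's second statistic $U_{z,q}^{(N)}$, or for any test invariant under a common left translation of the sample. This follows from the usual second moment argument.

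Take $\nu$ as above with $w=1$, so that $\delta_1(\nu)\ge c$ for large $n$. Let $d_\lambda=\chi_\lambda(I)$, and put
$$
k(g')=\int u(g'g)u(g)\,d\mu(g)=\sum_{\lambda\ne0}\hat u(\lambda)^2\chi_\lambda(g')/d_\lambda .
$$
Then $|k|\le1$, $\mathbb Ek=0$ and $\mathbb Ek^2\le(2n+1)^{-2}$, because $d_\lambda\ge2n+1$. After a uniform random translation, the law of the sample has chi-square divergence $\mathbb E(1+k)^N-1\le2^N(2n+1)^{-2}$ from the null. For fixed $N$, the power of an invariant test therefore differs from its size by $o(1)$ as $n\to\infty$.

## 6. The Other Compact Groups

### 6.1. Types C and D

On $Sp(2n)$, let $\chi_\lambda$ be the irreducible characters. On $SO(2n)$, let $\chi_\lambda$ be the restriction of $[\lambda]$, divided by $\sqrt2$ when $\lambda$ has exactly $n$ parts. In both cases $\lambda$ has at most $n$ parts, and the $\chi_\lambda$ form an orthonormal basis for functions of the eigenvalues. Define the statistic as in section 1.1. On $Sp(2n)$, replace $\eta_k$ by $-\eta_k$.

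**Proposition 6.1.** *Propositions 4.1, 4.3, 5.2 and 5.4 hold for $Sp(2n)$ and $SO(2n)$, with the lower bounds of Proposition 4.1 restricted to $n\ge C$.*

*Proof.* Four points need attention.

First, (K1) holds in type C with the universal symplectic characters. In type D it gives $\chi_\lambda=o_\lambda$ or $o_\lambda/\sqrt2$. Statement (K4) holds in both types. The rule (K2) holds in type C for partitions with at most $n$ parts, and in type D one still has $\sum z^{|\lambda|}[\lambda]^2\le2(1+D)$. So Lemma 3.1 is unchanged.

Second, (K5) holds with $\mathcal H_n=(b_{i+j+2})_{i,j\ge n}$ in type C and $\mathcal H_n=-(b_{i+j})_{i,j\ge n}$ in type D, by the same references. The proofs of Lemmas 3.2 and 3.4 apply to these matrices.

Third, (5) holds with $p=q=1/2$ in type C and $p=q=-1/2$ in type D. Replace the factor $1/n$ in $\mathcal V$ by $1/(n+p)$. Then $\mathbb E\mathcal VF=\mathbb E[XF]$ and $\mathcal VX=1-x_2/(\sqrt2(n+p))$, so Lemma 3.3 follows.

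Fourth, (2) and (K4) show that for $n\ge4L$ the left side of (9) is the same in types B, C and D.

The remaining arguments use only these facts and (1). ∎

### 6.2. Type A

The statistic of Coram and Diaconis (2003) on $U(n)$ uses the Schur functions $s_\lambda$ in place of $\chi_\lambda$. Regard $\Phi$ as a vector in a real Hilbert space. Each $\lambda$ then contributes the covariance eigenvalue $z^{|\lambda|}/2$ twice. Define $\Delta_{n,N}$ with the corresponding Gaussian limit. The transition moves to $z=1/2$.

**Proposition 6.2.** *On the unitary groups, for $N\ge2$,*
$$
\sup_n\Delta_{n,N}\asymp\begin{cases}N^{-1},&z<1/2,\\N^{-1}\log N,&z=1/2,\\N^{-(1-z)/z},&z>1/2.\end{cases}
$$

*Proof.* The Cauchy identity gives $1+D=\exp(z|\tau_1|^2+R)$, where now $R=\sum_{k\ge2}z^k|\tau_k|^2/k$. Use the real and imaginary parts of $\sqrt{2/k}\,\tau_k$ as coordinates. Their joint Laplace transform is at most the standard Gaussian one, because Toeplitz determinants of a positive symbol with geometric mean one increase to their Szegő limit (Simon, 2005, Chapters 2 and 6). This replaces Lemma 3.2.

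Put $X=\sqrt2\operatorname{Re}\tau_1$, $\gamma=1/z$ and $W=e^{(\gamma+\epsilon)R}$, where $(\gamma+2\epsilon)z^2<1$. The density $\rho\propto\prod_{i<j}|e^{i\theta_i}-e^{i\theta_j}|^2$ satisfies
$$
\sum_j\partial_{\theta_j}(\rho\sin\theta_j)=n\rho\sum_j\cos\theta_j .
$$
Hence $\mathcal V=-(\sqrt2/n)\sum_j\sin\theta_j\,\partial_{\theta_j}$ satisfies $\mathbb E\mathcal VF=\mathbb E[XF]$ and $\mathcal VX=1-\operatorname{Re}\tau_2/n$, and (6) holds. The proof of Lemma 3.3 gives $\mathbb E[W;X>t]\le Ct^{-1}e^{-t^2/2}$.

Multiplying $g$ by a uniform phase preserves $\mu$, $W$ and $|\tau_1|$. The cosine of a uniform angle exceeds $1-t^{-2}$ with probability at least $c/t$. So for $t\ge2$,
$$
\mathbb E[W;\sqrt2|\tau_1|>t]\le Ct\,\mathbb E[W;X>t-1/t]\le Ce^{-t^2/2}.
$$
The summation in Proposition 3.5 now gives $\mathbb P(D>u)\le Cu^{-1/z}$. Conversely, $|\tau_1|^2$ converges in law to a standard exponential variable. Thus $\liminf_n\mathbb P(D>u)\ge(1+u)^{-1/z}$. By (11) and Fatou's lemma, both $\sup_nM$ and $\liminf_nM$ have the stated order.

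Finally, the proof of Proposition 4.1 gives $\Delta_{n,N}\le CM$ for all $n$, and $\Delta_{n,N}\ge cM$ for $n\ge2L$. The only change is that the bracket in (9) becomes $\mathbb E|s_\lambda s_\kappa|^2-1-\delta_{\lambda\kappa}$. Here $\mathbb E|s_\lambda s_\kappa|^2\ge2$, because $s_\lambda s_\kappa$ contains both $s_{\lambda+\kappa}$ and $s_{\lambda\cup\kappa}$. ∎

## 7. Discussion

The null limit, consistency and local power of the eigenvalue test all hold with no relation between rank and sample size. As a mixing diagnostic, the test certifies weak closeness of any fixed number of traces, and the sample it needs for this does not grow with the matrices. The tuning parameter matters for calibration. On the orthogonal and symplectic groups, an error of order $1/N$ in all ranks is available exactly when $z<1/3$.

Three questions remain. The constants have not been made explicit, and $z$ is held fixed, so the regime $z\to1$ is not covered. The rate in Proposition 5.2 has been shown to be exact only for $z>1/3$.

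## References

Basor, E. L. and Ehrhardt, T. (2009). Determinant computations for some classes of Toeplitz–Hankel matrices. *Oper. Matrices* 3, 167–186.

Bentkus, V. and Götze, F. (1997). Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. *Probab. Theory Related Fields* 109, 367–416.

Coram, M. and Diaconis, P. (2003). New tests of the correspondence between unitary eigenvalues and the zeros of Riemann's zeta function. *J. Phys. A* 36, 2883–2906.

Courteaut, K. and Johansson, K. (2021). Multivariate normal approximation for traces of orthogonal and symplectic matrices. arXiv:2103.03791.

Courteaut, K., Johansson, K. and Lambert, G. (2022). From Berry–Esseen to super-exponential. arXiv:2204.03282.

Cutting, C., Paindaveine, D. and Verdebout, T. (2017). Testing uniformity on high-dimensional spheres against monotone rotationally symmetric alternatives. *Ann. Statist.* 45, 1024–1058.

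Diaconis, P. and Shahshahani, M. (1994). On the eigenvalues of random matrices. *J. Appl. Probab.* 31A, 49–62.

Edelmann, D. and Richards, D. (2026). Omnibus goodness-of-fit testing for distributions on Stiefel manifolds. arXiv:2607.25618.

Giné, E. (1975). Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms. *Ann. Statist.* 3, 1243–1266.

Götze, F., Naumov, A., Spokoiny, V. and Ulyanov, V. (2019). Large ball probabilities, Gaussian comparison and anti-concentration. *Bernoulli* 25, 2538–2563.

Götze, F. and Zaitsev, A. Yu. (2014). Explicit rates of approximation in the CLT for quadratic forms. *Ann. Probab.* 42, 354–397.

Huang, K. H. and Orbanz, P. (2024). Slow rates of approximation of U-statistics and V-statistics by quadratic forms of Gaussians. arXiv:2406.12437.

Hughes, C. P. and Rudnick, Z. (2003). Mock-Gaussian behaviour for linear statistics of classical compact groups. *J. Phys. A* 36, 2919–2932.

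Jiang, T. and Pham, T. (2025). Detecting non-uniform patterns on high-dimensional hyperspheres. arXiv:2506.00444.

Johansson, K. (1997). On random matrices from the compact classical groups. *Ann. of Math.* 145, 519–545.

Jupp, P. E. (2008). Data-driven Sobolev tests of uniformity on compact Riemannian manifolds. *Ann. Statist.* 36, 1246–1260.

Koike, K. and Terada, I. (1987). Young-diagrammatic methods for the representation theory of the classical groups of type $B_n$, $C_n$, $D_n$. *J. Algebra* 107, 466–511.

Pillai, N. S., Smith, A. and Vaikuntanathan, V. (2026). On the pseudo-mixing of Kac's walk. arXiv:2608.17374.

Sepehri, A. (2019). New tests of uniformity on the compact classical groups as diagnostics for weak-∗ mixing of Markov chains. *Bernoulli* 25. arXiv:1612.03233.

Sepehri, A. (2026). Wasserstein mixing of a systematic-scan random rotation sampler. arXiv:2609.13424.

Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1.* American Mathematical Society.

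Stanley, R. P. (1988). Differential posets. *J. Amer. Math. Soc.* 1, 919–961.

Stein, E. M. (1993). *Harmonic Analysis.* Princeton University Press.

Wenzl, H. (1988). On the structure of Brauer's centralizer algebras. *Ann. of Math.* 128, 173–193.

Weyl, H. (1946). *The Classical Groups.* Princeton University Press.

Zalesskii, B. A., Sazonov, V. V. and Ulyanov, V. V. (1988). A sharp estimate for the accuracy of the normal approximation in a Hilbert space. *Theory Probab. Appl.* 33.
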